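# A Short Convergence Proof for Adam-Type Algorithms in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Chen, Liu, Sun and Hong (2019), which bounds the gradients along a run of any Adam-type algorithm in terms of its scaled stochastic gradients and the oscillation of its effective stepsizes. The original proof uses an auxiliary sequence of iterates and eight lemmas.

We give a proof of about one page. It applies the descent inequality at each iterate to both neighboring iterates and sums the results with weights that make the function values telescope exactly. The argument gives the whole theorem, and shows that two of its hypotheses, monotone momentum parameters and bounded updates, can be dropped. The $O(\log T/\sqrt T)$ rates of AMSGrad and AdaFom follow.

## 1 Introduction

Many first-order methods in machine learning combine a search direction that averages past gradients with a learning rate computed from the same gradients. Adam (Kingma & Ba, 2015) is the best-known example. Reddi et al. (2018) showed that it can fail even on convex problems, and proposed AMSGrad as a repair.

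Chen et al. (2019) treated a whole class of these methods without convexity. Their Theorem 3.1 allows an arbitrary rule for the coordinate-wise learning rates and a time-varying momentum parameter. Its proof follows an extrapolated sequence of points and estimates nine intermediate quantities.

Simpler analyses exist for parts of this class. The simplest we know is that of Alacaoglu et al. (2020), who removed the extrapolated sequence for AMSGrad with constant momentum. Défossez et al. (2022) gave a common proof for Adam and AdaGrad. Both results concern specific learning-rate rules. Our aim is a shorter argument that covers the entire class.

**Contributions.**

- **(Simplicity)** One deterministic lemma handles the momentum. The proof has no auxiliary iterates, no differences of gradients, no Young inequality and no double sums.
- **(Generality)** We obtain both conclusions of Theorem 3.1 of Chen et al. (2019) under fewer hypotheses. The momentum parameters may vary arbitrarily in $[0,\beta_1]$, and the updates need not be bounded.
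- **(Smaller Oscillation Terms)** The oscillation of the stepsizes can be measured in $\ell_\infty$ instead of $\ell_1$ and $\ell_2$.

**Notations.** Products, quotients, squares, square roots and maxima of vectors are taken entrywise. We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $(x)_j$ for a coordinate, and $[T]=\{1,\dots,T\}$. Empty sums are zero.

## 2 Preliminaries and Adam-Type Algorithms

The task is to minimize a possibly non-convex function $f:\mathbb R^d\to\mathbb R$, given a noisy gradient $g_t$ at each iterate $x_t$. Chen et al. (2019) consider the following scheme.

> **Algorithm 1. Generalized Adam**
>
> **S0.** Fix $x_1$ and set $m_0=0$. For $t=1,\dots,T$:
>
> **S1.** $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
>
> **S2.** $\hat v_t=h_t(g_1,\dots,g_t)$
>
> **S3.** $x_{t+1}=x_t-\alpha_tm_t/\sqrt{\hat v_t}$

The scalars $\alpha_t>0$ and $\beta_{1,t}$ are deterministic, and $h_t$ is any measurable rule for which $\hat v_t$ has positive entries. We denote the *effective stepsize* by
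$$\eta_t=\alpha_t/\sqrt{\hat v_t}\in\mathbb R^d .$$

The choice $\hat v_t=1$ gives SGD and the heavy-ball method. With $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $\beta_2\in[0,1)$ and $v_0=\hat v_0=0$, Adam takes $\hat v_t=v_t$ and AMSGrad takes $\hat v_t=\max(\hat v_{t-1},v_t)$. AdaFom takes $\hat v_t=\frac1t\sum_{i\le t}g_i^2$, and reduces to AdaGrad when $\beta_{1,t}=0$.

## 3 Convergence Analysis for Generalized Adam

We work under the assumptions of Chen et al. (2019), with constants $L,H>0$.

**Assumptions**

A1: The gradient of $f$ exists and is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

A2: $\|\nabla f(x_t)\|\le H$ and $\|g_t\|\le H$ for all $t\ge1$.

A3: $g_t=\nabla f(x_t)+\zeta_t$, where the $\zeta_t$ are independent and have mean zero.

In that paper A2 is printed with $t>1$, but its proof also uses the case $t=1$. Like that proof, ours uses A3 in the form $E[\zeta_t\mid g_1,\dots,g_{t-1}]=0$. Smoothness enters our proof only through the standard descent inequality (Nesterov, 2004, Lemma 1.2.3),
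$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y. \tag{1}$$

**Theorem 3.1.** *Let A1–A3 hold, let $0\le\beta_{1,t}\le\beta_1<1$ for all $t$, and put $\kappa=1/(1-\beta_1)$. For every $T\ge1$, Algorithm 1 satisfies*
$$
\begin{aligned}
&E\Big[\sum_{t=1}^T\langle\nabla f(x_t),\eta_t\nabla f(x_t)\rangle\Big]\\
&\quad\le E\Big[C_1\sum_{t=1}^T\|\eta_tg_t\|^2+C_2\sum_{t=2}^T\|\eta_t-\eta_{t-1}\|_1+C_3\sum_{t=2}^{T-1}\|\eta_t-\eta_{t-1}\|^2\Big]+C_4,
\end{aligned}\tag{2}
$$
*where*
$$C_1=L\kappa^4,\quad C_2=3H^2\kappa^2,\quad C_3=LH^2\kappa^4,\quad C_4=\kappa\big(f(x_1)-f^*\big)+C_2E\|\eta_1\|_\infty .$$
*The bound remains true when both norms of $\eta_t-\eta_{t-1}$ are replaced by $\|\cdot\|_\infty$.*

*Moreover, let $\gamma_t$ be the infimum of $(\eta_t)_j$ over all coordinates $j$ and all possible $g_1,\dots,g_t$. If the right side of (2) is $O(s_1(T))$ and $\sum_{t=1}^T\gamma_t=\Omega(s_2(T))$, then*
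$$\min_{t\in[T]}E\|\nabla f(x_t)\|^2=O\big(s_1(T)/s_2(T)\big). \tag{3}$$

**Proof:** See Appendix 5.2. ∎

Statements (2) and (3) are the two conclusions of Theorem 3.1 of Chen et al. (2019). As that theorem requires, $C_1,C_2,C_3$ do not depend on $d$ or $T$, and $C_4$ does not depend on $T$. That theorem also assumes that $\beta_{1,t}$ is non-increasing and that $\|\eta_tm_t\|\le G$. We use neither assumption.

The original statement leaves the values of the constants unspecified. Ours are not uniformly smaller than those found in its proof. For instance, our $C_2$ has one more factor of $\kappa$, although it may multiply a smaller norm.

In both papers, $C_4$ is finite only if $\eta_1$ is integrable, and this cannot be avoided. Take $f(x)=\sin x$, $x_1=0$ and noise uniform on $[-1,1]$, and run AdaGrad with $\alpha_t=1/\sqrt t$. Every update has length at most 1. At $T=1$, however, the left side of (2) is $E[1/g_1]=\infty$, while the right side is $C_1+C_4$.

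### 3.1 Explanation of the proof

Put $x_0=x_1$, and define the step, the new part of the step, and the decrease of the objective:
$$u_t=x_t-x_{t+1},\qquad w_t=u_t-\beta_{1,t}u_{t-1},\qquad D_t=f(x_t)-f(x_{t+1}). \tag{4}$$
In particular, $u_0=0$ and $D_0=0$.

The usual analysis of SGD bounds $\langle\nabla f(x_t),u_t\rangle$ by $D_t$, up to a quadratic error. With momentum, the current gradient is carried by $w_t$. Expanding $f$ at $x_t$ toward both $x_{t+1}$ and $x_{t-1}$ bounds $\langle\nabla f(x_t),w_t\rangle$ by $D_t-\beta_{1,t}D_{t-1}$, again up to a quadratic error.

These differences sum exactly to the total decrease of $f$ under weights that are computed backward in time. The weights lie in $[1,\kappa]$ for every momentum schedule. They can therefore be removed from the nonnegative terms that remain at the end, at the cost of a constant.

### 3.2 Comparison with earlier proofs

Chen et al. (2019) apply (1) along the sequence $z_t=x_t+\frac{\beta_{1,t}}{1-\beta_{1,t}}(x_t-x_{t-1})$. They must then pass from $\nabla f(z_t)$ back to $\nabla f(x_t)$, and control the variation of $\beta_{1,t}/(1-\beta_{1,t})$. The second task is the reason for their two extra hypotheses.

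The method of Alacaoglu et al. (2020) solves S1 for $g_t$ and sums by parts. With constant momentum and $A_t=\eta_t\nabla f(x_t)$, it gives
$$\sum_{t=1}^T\langle A_t,g_t\rangle=\sum_{t=1}^T\langle A_t,m_t\rangle+\frac{\beta_1}{1-\beta_1}\Big(\langle A_T,m_T\rangle+\sum_{t=1}^{T-1}\langle A_t-A_{t+1},m_t\rangle\Big).$$
The right side calls for four estimates: the first sum, the boundary term, the change of gradient in $A_t-A_{t+1}$, and the change of stepsize there. Time-varying momentum would add a fifth.

In our proof, the single inequality (6) and an exact telescoping sum take the place of this decomposition. Either route must also bound the step lengths and the bias caused by the dependence of $\eta_t$ on $g_t$. We obtain both bounds from one formula for $w_t$, equation (7).

### 3.3 Convergence of AMSGrad and AdaFom

The two rates of Chen et al. (2019) follow, now without monotone momentum. In both corollaries we assume the hypotheses of Theorem 3.1, take $\alpha_t=1/\sqrt t$, and suppose that $|(g_1)_j|\ge c>0$ for all $j$.

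**Corollary 3.1.** *For AMSGrad there are $Q_1,Q_2$, not depending on $T$, such that*
$$\min_{t\in[T]}E\|\nabla f(x_t)\|^2\le(Q_1+Q_2\log T)/\sqrt T .$$

**Proof:** See Appendix 5.2.3. ∎

**Corollary 3.2.** *For AdaFom there are $Q_1',Q_2'$, not depending on $T$, such that*
$$\min_{t\in[T]}E\|\nabla f(x_t)\|^2\le(Q_1'+Q_2'\log T)/\sqrt T .$$

**Proof:** See Appendix 5.2.4. ∎

## 4 Conclusion and Discussion

The general bound for Adam-type algorithms follows from two applications of the descent inequality per iteration and one weighted sum. The momentum parameters only need to stay uniformly below one. We did not optimize the dependence on $1-\beta_1$, for which Défossez et al. (2022) obtain better bounds in the cases of Adam and AdaGrad. It would be interesting to know whether an equally short argument gives the best dependence for the whole class.

## References

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020. arXiv:2003.09729.

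X. Chen, S. Liu, R. Sun and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019. arXiv:1808.02941.

A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

Z. Guo, Y. Xu, W. Yin, R. Jin and T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459, 2021.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

L. Shen, C. Chen, F. Zou, Z. Jie, J. Sun and W. Liu. A unified analysis of AdaGrad with weighted aggregation and momentum acceleration. arXiv:1808.03408, 2018.

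Z. Wang and A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

T. Yang, Q. Lin and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

Y. Zhang, K. Zhao, S. Wu, Y. Wang, J. Wu, L. H. U, S. Drew and X. Niu. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019. arXiv:1811.09358.

## 5 Appendix

### 5.1 Related Work

*Momentum methods* are often analyzed through an extrapolated sequence (Ghadimi et al., 2015; Yang et al., 2016). Convex analyses also compare $\langle\nabla f(x_t),x_t-x_{t-1}\rangle$ with $f(x_t)-f(x_{t-1})$ and then telescope (Ghadimi et al., 2015; Wang & Yurtsever, 2026). There, convexity bounds the inner product from below. Our expansion toward $x_{t-1}$ is the corresponding bound from above, which needs only smoothness.

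*Adaptive gradient methods* have been analyzed without that sequence before. Besides Alacaoglu et al. (2020), the closest works are Shen et al. (2018) and Zou et al. (2019), who unroll a recursion for the inner product of the gradient and the step. Our weighted sum is such an unrolling, applied to the decreases $D_t$. Zou et al. (2019) already allow arbitrary $\beta_{1,t}\in[0,\beta_1]$ for their moving-average rules. For constant momentum, our weights are proportional to the sampling weights of Défossez et al. (2022). Guo et al. (2021) give a different generic analysis, which uses two-sided bounds on the scaling and a momentum parameter close to one.

*Oscillation of effective stepsizes* enters when $\eta_t$ is replaced by $\eta_{t-1}$ in the noise term. We take this step from Chen et al. (2019), and our proofs of the two corollaries follow theirs. Zhang et al. (2026, Theorem 5.3) use the same replacement for a particular algorithm with constant momentum and bounded multipliers.

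### 5.2 Convergence proof for Generalized Adam (Algorithm 1)

We use the notation (4) and abbreviate $\nabla_t=\nabla f(x_t)$.

#### 5.2.1 Proof of the Auxiliary Lemma

**Lemma 5.1.** *Assume A1 and $0\le\beta_{1,t}\le\beta_1<1$. Given $n\ge1$, set $\lambda_n=1$ and $\lambda_t=1+\beta_{1,t+1}\lambda_{t+1}$ for $t<n$. Then $1\le\lambda_t\le\kappa$, and any points $x_0=x_1,x_2,\dots,x_{n+1}$ satisfy*
$$\sum_{t=1}^n\lambda_t\langle\nabla_t,w_t\rangle\le f(x_1)-f^*+L\kappa^3\sum_{t=1}^n\|w_t\|^2. \tag{5}$$

**Proof.** The bounds on $\lambda_t$ follow by backward induction, since $1+\beta_1\kappa=\kappa$.

Apply (1) at $x=x_t$, with $y=x_{t+1}$ and with $y=x_{t-1}$:
$$\langle\nabla_t,u_t\rangle\le D_t+\tfrac L2\|u_t\|^2,\qquad-\langle\nabla_t,u_{t-1}\rangle\le-D_{t-1}+\tfrac L2\|u_{t-1}\|^2 .$$
Adding $\beta_{1,t}\in[0,1)$ times the second inequality to the first gives
$$\langle\nabla_t,w_t\rangle\le D_t-\beta_{1,t}D_{t-1}+\tfrac L2\big(\|u_t\|^2+\|u_{t-1}\|^2\big). \tag{6}$$

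Multiply (6) by $\lambda_t$ and sum over $t\in[n]$. By the definition of the weights, each of $D_1,\dots,D_n$ receives coefficient exactly 1. Since $D_0=0$ and $u_0=0$,
$$\sum_{t=1}^n\lambda_t\langle\nabla_t,w_t\rangle\le f(x_1)-f(x_{n+1})+L\kappa U^2,\qquad U=\Big(\sum_{t=1}^n\|u_t\|^2\Big)^{1/2}.$$

Let $W=(\sum_{t=1}^n\|w_t\|^2)^{1/2}$. As $u_t=\beta_{1,t}u_{t-1}+w_t$, the triangle inequality in $\mathbb R^{nd}$ gives $U\le\beta_1U+W$. Hence $U\le\kappa W$, and (5) follows. **Q.E.D.**

#### 5.2.2 Proof of Theorem 3.1

Put $\eta_0=0$, $\delta_t=\|\eta_t-\eta_{t-1}\|_\infty$ and $q_t=\langle\nabla_t,\eta_t\nabla_t\rangle\ge0$. We prove the $\ell_\infty$ version of (2), which implies the stated one. We may assume that $\delta_1,\dots,\delta_T$ are integrable, since otherwise the right side is infinite. Then $\eta_1,\dots,\eta_T$ are integrable as well.

By A2, $\|\zeta_t\|\le2H$. Also $\|m_t\|\le H$, because $m_t$ is a convex combination of $0,g_1,\dots,g_t$. From $u_t=\eta_tm_t$ and S1,
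$$w_t=(1-\beta_{1,t})\,\eta_tg_t+\beta_{1,t}\,(\eta_t-\eta_{t-1})m_{t-1}. \tag{7}$$
Convexity of $\|\cdot\|^2$ and $m_0=0$ therefore give
$$\sum_{t=1}^{T-1}\|w_t\|^2\le\sum_{t=1}^{T-1}\|\eta_tg_t\|^2+H^2\sum_{t=2}^{T-1}\delta_t^2. \tag{8}$$

Next, substitute $g_t=\nabla_t+\zeta_t$ in (7):
$$w_t=(1-\beta_{1,t})\big(\eta_t\nabla_t+\eta_{t-1}\zeta_t\big)+(\eta_t-\eta_{t-1})\big[(1-\beta_{1,t})\zeta_t+\beta_{1,t}m_{t-1}\big].$$
The vector in square brackets has norm at most $2H$. Since $\nabla_t$ and $\eta_{t-1}$ are determined by $g_1,\dots,g_{t-1}$, A3 gives $E\langle\nabla_t,\eta_{t-1}\zeta_t\rangle=0$. Hence
$$E\langle\nabla_t,w_t\rangle\ge\kappa^{-1}Eq_t-2H^2E\delta_t. \tag{9}$$

Take expectations in (5) with $n=T-1$ and insert (9). The weights are deterministic and lie in $[1,\kappa]$, so
$$\sum_{t=1}^{T-1}Eq_t\le\kappa\big(f(x_1)-f^*\big)+L\kappa^4\sum_{t=1}^{T-1}E\|w_t\|^2+2H^2\kappa^2\sum_{t=1}^{T-1}E\delta_t .$$
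This also holds trivially for $T=1$. The remaining term satisfies
$$q_T\le H^2\|\eta_T\|_\infty\le H^2\sum_{t=1}^T\delta_t .$$
Add its expectation, apply (8), and move the term with $\delta_1=\|\eta_1\|_\infty$ into $C_4$. Since $2\kappa^2+1\le3\kappa^2$, this proves (2).

Finally, $q_t\ge\gamma_t\|\nabla_t\|^2$ and $\gamma_t$ is deterministic. The left side of (2) is thus at least $\big(\sum_{t=1}^T\gamma_t\big)\min_{t\in[T]}E\|\nabla_t\|^2$, which proves (3). **Q.E.D.**

#### 5.2.3 Proof of Corollary 3.1

For AMSGrad, every entry of $\hat v_t$ is non-decreasing in $t$ and lies in $[(1-\beta_2)c^2,H^2]$. Put $r=1/(c\sqrt{1-\beta_2})$. Then the entries of $\eta_t$ are non-increasing, $\|\eta_1\|_\infty\le r$, and $\gamma_t\ge1/(H\sqrt t)$.

These three facts bound the second sum in (2) by $dr$, by telescoping, and the third sum by $dr^2$. They also give $\sum_{t=1}^T\gamma_t\ge\sqrt T/H$. Therefore
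$$\min_{t\in[T]}E\|\nabla_t\|^2\le\frac H{\sqrt T}\Big(C_1E\sum_{t=1}^T\|\eta_tg_t\|^2+C_2dr+C_3dr^2+C_4\Big). \tag{10}$$
Since $\|\eta_t\|_\infty\le r/\sqrt t$, the remaining sum is at most $r^2H^2(1+\log T)$. **Q.E.D.**

#### 5.2.4 Proof of Corollary 3.2

For AdaFom, $\eta_t=(\sum_{i\le t}g_i^2)^{-1/2}$. The same three facts hold with $r=1/c$, and so does (10).

Fix a coordinate $j$ and let $S_t=\sum_{i\le t}(g_i)_j^2$. Using $1-a\le\log(1/a)$ for $a>0$,
$$\sum_{t=1}^T(\eta_tg_t)_j^2=1+\sum_{t=2}^T\Big(1-\frac{S_{t-1}}{S_t}\Big)\le1+\log\frac{S_T}{S_1}\le1+\log\frac{TH^2}{c^2}.$$
Summing over $j$ and substituting into (10) gives the claim. **Q.E.D.**
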